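# Scenario reduction by random selection and optimal redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Reducing a discrete distribution to $n$ scenarios with respect to a discrepancy involves a combinatorial selection of scenarios and a linear program for their probabilities. We compare optimal selection with independent sampling, followed by the same linear program. For every class of sets, and every class of functions of uniformly bounded oscillation, each worst-case rate $n^{-a}$ with $0<a<1$ of optimal selection is attained in expectation by random selection, up to a constant factor. In general, the expected error is at most $O(\log\log n)$ times the mean of the optimal worst-case errors for $1,\dots,n$ scenarios. An example shows that this is sharp apart from the iterated logarithm. For half-spaces in fixed dimension $s\ge2$, random selection has the optimal worst-case order $n^{-1/2-1/(2s)}$. For the cell discrepancy in fixed dimension $s$, explicit weights give the expected error $O((\log n)^s/n)$ for every distribution.

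**Keywords** Stochastic programming · Scenario reduction · Discrepancy · Kolmogorov metric · Monte Carlo · Chance constraints · Mixed-integer

## 1 Introduction

The error caused by changing the distribution in a chance constrained or mixed-integer two-stage program is governed by a discrepancy

$$\alpha_{\mathcal B}(P,Q)=\sup_{B\in\mathcal B}|P(B)-Q(B)|,$$

where the system $\mathcal B$ depends on the model [11, 20, 22]. Typical systems consist of polyhedra, of rectangles, or of the cells $z+\mathbb R^s_-$.

Henrion, Küchler and Römisch [12] posed the problem of optimal scenario reduction for these distances. They split it into an outer problem, the selection of $n$ scenarios, and an inner problem, the redistribution of probability among them. The inner problem is a linear program. The outer one is combinatorial, and they treated it by heuristics.

Their experiments suggest that much of the benefit comes from the inner problem. For 50 out of 1000 scenarios, selected without regard to their location, redistribution lowered the cell discrepancy from 0.81 to 0.08. Redistribution on Quasi-Monte Carlo points was also competitive with the much slower forward selection. This raises the question of how much is lost if the outer problem is not solved at all. We answer it in the worst-case sense.

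Let $\Xi\subseteq\mathbb R^s$ be a Borel set and $\mathcal F$ a class of Borel functions on $\Xi$ with

$$0<\omega:=\sup_{f\in\mathcal F}\ \sup_{x,y\in\Xi}|f(x)-f(y)|<\infty .$$

We write $Pf=\int f\,dP$ and $\alpha(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|$. Indicator functions give the discrepancies, but $\mathcal F$ may also consist of the integrands of a stochastic program. For scenarios $\eta=(\eta^1,\dots,\eta^n)$, the inner problem has the value

$$\rho(P,\eta):=\min\Big\{\alpha\Big(P,\sum_{j=1}^nq_j\delta_{\eta^j}\Big)\ \Big|\ q_j\ge0,\ \sum_{j=1}^nq_j=1\Big\}.\tag{1}$$

Let $R(P,n)$ be the expectation of (1) when the $\eta^j$ are drawn independently from $P$. The worst-case errors of optimal and of random selection are

$$\Delta(n):=\sup_P\ \min_{\eta\in(\operatorname{supp}P)^n}\rho(P,\eta),\qquad R(n):=\sup_PR(P,n).$$

Both suprema extend over all discrete, that is finitely supported, probability measures on $\Xi$. One may take for $\Xi$ the scenario set of a given model. Clearly $\Delta(n)\le R(n)$.

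Our main result, Theorem 2.1, is a converse that needs no further assumption on $\mathcal F$. It implies

$$R(n)\le C_a\,n^{-a}\max_{k\le n}k^a\Delta(k)\quad(0<a<1),\qquad R(n)\le C\,\frac{\log(e+\log n)}{n}\sum_{k=1}^n\Delta(k).\tag{2}$$

Thus random scenarios attain every worst-case rate $n^{-a}$ with $a<1$ that optimal scenarios attain. With equal probabilities they would converge only like $n^{-1/2}$. The selection does not depend on $\mathcal F$; the model and the knowledge of $P$ enter through the weights in (1). We stress that (2) compares worst cases. It is not an approximation ratio for an individual $P$.

The cell discrepancy lies on the borderline $a=1$. For it we prove separately that $R(P,n)\le C_s(\log n)^s/n$ for every Borel probability measure $P$. The weights come from one pass through the sample, without a linear program.

The worst-case view of scenario reduction was developed for Wasserstein distances in [21]. Random points with optimized weights are known to perform well in particular settings, such as Sobolev spaces [7], kernel quadrature [10] and exact quadrature on finite-dimensional spaces [19]. See [13] for the related theory of sampling recovery. We know of no earlier comparison like (2) for arbitrary classes.

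For cells, suitably chosen points achieve the order $(\log n)^{s-1/2}/n$ for any distribution [1]. A random sample can be given discrepancy $(\log n)^{O(1)}/n$ by thinning it, for the uniform distribution [6] (see also [8]), or by moving some of its points, for any distribution [23]. Two samples can be brought within distance $O((\log n)^{s+1/2}/n)$ by deleting points from both [15]. In our setting, neither the points nor the target distribution may be changed.

Section 2 contains the universal bounds and examples showing their limits. Section 3 deals with the cell discrepancy. In Sect. 4 we derive rates for polyhedral discrepancies, moment matching and stochastic programs. Throughout, $C$ and $c$ denote positive constants that depend only on their subscripts and may change from line to line.

## 2 Universal bounds

### 2.1 Dual representation and margin dimension

Let $\mathcal G$ be the convex set of all functions $f+b$ with $f\in\operatorname{conv}(\mathcal F\cup-\mathcal F)$ and $b\in\mathbb R$. Its members have oscillation at most $\omega$, and $\alpha(P,Q)=\sup_{g\in\mathcal G}(Pg-Qg)$. The weights in (1) range over a compact simplex. For discrete $P$, the minimax theorem therefore gives

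$$\rho(P,\eta)=\sup_{g\in\mathcal G}\big(Pg-\max_jg(\eta^j)\big)=\sup\{Pg\mid g\in\mathcal G,\ g\le0\text{ on }\eta\}.\tag{3}$$

**Definition 2.1** Let $\tau>0$. A finite set $I\subseteq\Xi$ is *$\tau$-shattered* if for every $J\subseteq I$ there is some $g\in\mathcal G$ with $g>\tau$ on $J$ and $g\le0$ on $I\setminus J$. The *margin dimension* $v(\tau)$ is the supremum of the cardinalities of such sets.

Since $\mathcal G$ contains the constants, $v(\tau)\ge1$. The next two lemmas adapt familiar arguments from learning theory. The first resembles the use of combinatorial discrepancy in [3]. The second is a margin bound obtained by double sampling, cf. [5].

**Lemma 2.1** *One has $v(\tau)\le1+2\,\#\{k\ge1\mid\Delta(k)\ge\tau/2\}$.*

*Proof* It suffices to show that $v(\tau)\ge2k$ implies $\Delta(k)\ge\tau/2$. Let $P$ be uniform on a $\tau$-shattered set $I$ of $2k$ points, and let $Q$ be supported on at most $k$ of them. The set $J=\{x\in I\mid P(\{x\})>Q(\{x\})\}$ satisfies $P(J)-Q(J)\ge1/2$. The function $g$ belonging to $J$ in Definition 2.1 then gives $\alpha(P,Q)\ge Pg-Qg\ge\tau/2$. □

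**Lemma 2.2** *Let $\nu$ be a discrete probability measure on $\Xi$ and $v=v(\tau)<\infty$. Let $S$ be an independent sample from $\nu$ whose size is Poisson distributed with mean $\mu>0$. Then*

$$Y:=\sup\{\nu(g>\tau)\mid g\in\mathcal G,\ g\le0\text{ on }S\}$$

*satisfies $\mathbb EY\le(4ev/\mu)^{1/2}$.*

*Proof* First let $S=(X_1,\dots,X_m)$ have a fixed size $m\ge0$. Extend it to an independent sample of size $m'=m+2v$. Call $J\subseteq\{1,\dots,m'\}$ realizable if some $g\in\mathcal G$ satisfies $g(X_i)>\tau$ for $i\in J$ and $g(X_i)\le0$ for $i\notin J$. Given $S$, the set $\{m+1,\dots,m'\}$ is realizable with probability at least $Y^{2v}$.

If the realizable sets shatter a set of indices, then the corresponding points are distinct and $\tau$-shattered. By the Sauer–Shelah lemma (see [17]), there are at most $(em'/v)^v$ realizable sets. All index sets of size $2v$ are realizable with the same probability. Hence

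$$\mathbb EY^{2v}\le\Big(\frac{em'}v\Big)^v\binom{m'}{2v}^{-1}\le\Big(\frac{em'}v\Big)^v\Big(\frac{2v}{m'}\Big)^{2v}=\Big(\frac{4ev}{m'}\Big)^v .$$

Jensen's inequality yields $\mathbb EY^2\le4ev/(m+1)$. For a Poisson variable $M$ with mean $\mu$ one has $\mathbb E(M+1)^{-1}\le1/\mu$, and the assertion follows. □

### 2.2 Upper bound

Put $\Lambda(t):=\log(e+|\log t|)$ for $t>0$. Then $\Lambda\ge1$ and $\Lambda(tt')\le\Lambda(t)+\Lambda(t')$. The function $t\Lambda(t)$ is increasing, and we give it the value $0$ at $t=0$.

The next proposition is the core of the argument. Its proof, given in the Appendix, uncovers the sample gradually and follows the conditional expectation of a nearly optimal function in (3).

**Proposition 2.1** *Let $\omega=1$, let $P$ be discrete, and suppose that $R:=R(P,n)>0$. Let $\sigma>0$ and $\tau_i:=4^i\sigma$ for $i\in\mathbb Z$. Then*

$$R\le\frac Cn\sum_{i:\ R/64<\tau_i<4}\tau_i\,v(\tau_i/256)\,\Lambda(\tau_i/\sigma).\tag{4}$$

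**Theorem 2.1** *There is an absolute constant $C$ such that, for all $\Xi$ and $\mathcal F$ as in Sect. 1, all $n\ge1$ and all $\sigma>0$,*

$$R(n)\le\frac Cn\sum_{k=1}^n\Delta(k)\,\Lambda\Big(\frac{\Delta(k)}\sigma\Big).\tag{5}$$

*Proof* By scaling we may assume $\omega=1$. Uniform distributions on two points show that $\Delta(1)\ge1/2$. Fix a discrete $P$ and put $R=R(P,n)$. If $R\le2^{15}\Delta(n)$, the required bound holds because $\Delta$ is nonincreasing.

Otherwise, every index $i$ in (4) satisfies $\Delta(n)<\tau_i/512<\Delta(1)$. Lemma 2.1 then gives

$$v(\tau_i/256)\le3\,\#\{k\le n\mid\tau_i\le512\,\Delta(k)\}.$$

We insert this into (4) and interchange the sums:

$$R\le\frac Cn\sum_{k=1}^n\ \sum_{i:\ \tau_i\le512\Delta(k)}\tau_i\,\Lambda(\tau_i/\sigma).$$

The inner sum is empty if $\Delta(k)=0$. Otherwise, use $\Lambda(\tau_i/\sigma)\le\Lambda(\Delta(k)/\sigma)+\Lambda(\tau_i/\Delta(k))$. Since the $\tau_i$ form a geometric sequence, the inner sum is at most $C\Delta(k)\Lambda(\Delta(k)/\sigma)$. □

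The free parameter $\sigma$ should be placed at the scale that dominates the sum. This often removes the iterated logarithm.

**Corollary 2.1** *The following holds for all $n\ge1$.*

1. *If $0<a<1$, then $R(n)\le C_a\,n^{-a}\max_{k\le n}k^a\Delta(k)$.*
2. *If $a>1$, then $R(n)\le C_a\,n^{-1}\max_{k\le n}k^a\Delta(k)$.*
3. *$R(n)\le C\log(e+\log n)\,n^{-1}\sum_{k\le n}\Delta(k)$.*

*Proof* As $t\Lambda(t)$ is increasing, $\Delta(k)$ may be replaced in (5) by any upper bound. For the first two assertions we use $Ak^{-a}$, where $A=\max_{k\le n}k^a\Delta(k)$.

For $a<1$, take $\sigma=An^{-a}$. Then

$$\sum_{k\le n}k^{-a}\log\big(e+a\log(n/k)\big)\le n^{1-a}\int_0^1t^{-a}\log\big(e+\log(1/t)\big)\,dt=C_an^{1-a}.$$

For $a>1$, take $\sigma=A$ and note that $\sum_kk^{-a}\log(e+a\log k)$ converges.

For assertion 3, take $\sigma=\Delta(1)$ and the upper bounds $d_k=\max\{\Delta(k),\Delta(1)/n\}$. They satisfy $\Lambda(d_k/\sigma)\le\log(e+\log n)$ and $\sum_{k\le n}d_k\le2\sum_{k\le n}\Delta(k)$. □

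*Remark 2.1* The bounds extend to a non-discrete $P$ under two standard conditions:

- $\mathcal F$ has a countable subclass from which all its members arise as bounded pointwise limits. This ensures measurability.
- The empirical measures $P_N$ of $P$ satisfy $\mathbb E\,\alpha(P,P_N)\to0$.

To see this, select $n$ of the $N$ points defining $P_N$ by drawing indices with replacement. Given that the indices are distinct, the selected points are an independent sample from $P$. If $\pi_N$ denotes the probability of this event, then

$$\pi_N\,R(P,n)\le\mathbb E\,\alpha(P,P_N)+R(n).$$

Letting $N\to\infty$ gives $R(P,n)\le R(n)$. For cells, half-spaces and polyhedra given by a bounded number of inequalities, the first condition holds with rational coefficients. The second holds for every $P$, since these classes have finite Vapnik–Chervonenkis dimension.

*Remark 2.2* Adding scenarios cannot increase $\rho$. Split the sample into $r\le n$ blocks and apply Markov's inequality to each. It follows that $\rho(P,\eta)\le2R(P,\lfloor n/r\rfloor)$ with probability at least $1-2^{-r}$.

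### 2.3 Lower bounds

**Proposition 2.2** *For every class $\mathcal F$ as in Sect. 1, $R(n)\ge\max\{\Delta(n),\omega/(4n)\}$.*

*Proof* Only the second bound needs an argument. Let $P=(1-p)\delta_x+p\delta_y$ with $p=1/(2n)$. With probability at least $1/2$ the sample misses $y$. In that case $\rho(P,\eta)=p\sup_{f\in\mathcal F}|f(x)-f(y)|$. Now take the supremum over $x$ and $y$. □

Consequently, if $\Delta(n)$ is of order $n^{-a}$ with $a>0$ and $a\ne1$, then $R(n)$ has the exact order $n^{-\min\{a,1\}}$. At $a=1$, the averaging in (5) produces a logarithm, which can be necessary.

*Example 2.1* Consider the cells in $\mathbb R$. Equal masses at the quantiles of order $(2j-1)/(2k)$, $j=1,\dots,k$, show that $\Delta(k)\le1/(2k)$. For the uniform distribution on $[0,1]$, the value $\rho(P,\eta)$ is at least half the largest of the $n+1$ spacings of the sample. The classical formula for its expectation and Remark 2.1 give

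$$R(n)\ge\frac1{2(n+1)}\sum_{k=1}^{n+1}\frac1k\ge\frac1{2n}\sum_{k=1}^n\Delta(k).$$

Hence assertion 3 of Corollary 2.1 is sharp up to the iterated logarithm. We do not know whether that factor can always be removed.

## 3 The special case of the cell discrepancy

For cells we construct the weights directly. This gives a better bound than Corollary 2.1, and it avoids the enumeration of $\binom{n+s}s$ candidate cells by which (1) is set up in [12].

We may assume that $P$ lives on $(0,1)^s$ and has uniform marginals. In general, let $F_j$ be the marginal distribution functions. Replace the coordinate $\xi_j$ of a random vector $\xi$ with law $P$ by

$$F_j(\xi_j-)+V_j\big(F_j(\xi_j)-F_j(\xi_j-)\big),$$

where the $V_j$ are independent uniform variables, independent of $\xi$. The new vector has uniform marginals, and the marginal quantile functions map it back to $\xi$ almost surely. Preimages of cells under this map are cells intersected with $(0,1)^s$. Weights computed for the transformed sample therefore give at most the same discrepancy for the original one.

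For $n\ge2$, put

$$h:=\lceil\log_2n\rceil,\qquad\ell:=(h+1)^{s-1},\qquad\lambda:=4(s+2)\log(2n),\qquad\mu:=n/2 .$$

We write $x=(x',x_s)$ and regard $x_s$ as time. Let $\mathcal D$ be the family of all products of $s-1$ dyadic intervals $(k2^{-l},(k+1)2^{-l}]\subseteq(0,1]$ with $0\le l\le h$. For $s=1$ it has one trivial member. Each $x'$ lies in exactly $\ell$ members of $\mathcal D$, so

$$\psi(x):=\ell^{-1/2}\big(\mathbf 1_K(x')\big)_{K\in\mathcal D}$$

is a Euclidean unit vector. The following rule corrects each weight by the error accumulated so far. This linear feedback is modelled on the self-balancing walk of Alweiss, Liu and Sawhney [4], where it biases random signs.

**Algorithm 3.1**

> **Step [1]:** Draw a Poisson variable $M$ with mean $\mu$, independently of the sample. If $M=0$ or $M>n$, return equal weights. Otherwise, order $\eta^1,\dots,\eta^M$ by their last coordinates $t_1<\dots<t_M$ and call them $x^1,\dots,x^M$.
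>
> **Step [2]:** For $i=1,\dots,M$, put $w_i:=1-\lambda^{-1}\langle D(t_i),\psi(x^i)\rangle$, where
> $$D(t):=\sum_{k:\ t_k<t}w_k\psi(x^k)-\mu\int_{\{x_s<t\}}\psi\,dP .$$
>
> **Step [3]:** If some $w_i\le0$, return equal weights. Otherwise, return $Q:=\sum_iw_i\delta_{x^i}\big/\sum_iw_i$.

With one counter for each box that is visited, Step [2] requires $O(n\ell)$ counter operations and at most $n\ell$ probabilities of rectangles.

For the analysis, we extend the sample to an infinite sequence and carry out Step [2] for every value of $M$. Then $\Pi=\{x^1,\dots,x^M\}$ is a Poisson process with intensity $\mu P$. We shall use the Mecke equation [14, Theorem 4.1],

$$\mathbb E\sum_{x\in\Pi}H(x,\Pi)=\mu\int\mathbb E\,H(x,\Pi\cup\{x\})\,P(dx),\tag{6}$$

which holds for nonnegative or integrable $H$.

**Proposition 3.1** *For every $T\in(0,1]$ and every fixed unit vector $y$,*

$$\mathbb P\big(|\langle y,D(T)\rangle|\ge\lambda\big)\le2e^{-\lambda/4}.$$

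*Proof* Let $A_i:=I-\lambda^{-1}\psi(x^i)\psi(x^i)^\top$. These matrices are symmetric, and $D(t_i+)=A_iD(t_i)+\psi(x^i)$. Since $\lambda\ge1$,

$$|A_iz|^2\le|z|^2-\lambda^{-1}\langle z,\psi(x^i)\rangle^2\qquad\text{for all }z.\tag{7}$$

Let $\theta=\pm y/2$. For $t\le T$, define $\theta(t):=A_kA_{k+1}\cdots A_m\theta$, where $t_k<\dots<t_m$ are the sample times in $(t,T)$. An empty product is the identity. Put $a(x):=\langle\theta(x_s),\psi(x)\rangle$ for $x_s<T$, and $a(x):=0$ otherwise. Solving the linear recursion for $D$ gives

$$\langle\theta,D(T)\rangle=\sum_ia(x^i)-\mu\int a\,dP.\tag{8}$$

By (7) we have $|a|\le1/2$. Applying (7) to $z=\theta(t_i)$ and summing over $t_i<T$, we also obtain

$$\sum_ia(x^i)^2\le\lambda|\theta|^2=\lambda/4.\tag{9}$$

Now consider

$$Z(t):=\prod_{i:\ t_i>t}\big(1+a(x^i)\big)\,\exp\Big(-\mu\int_{\{x_s>t\}}a\,dP\Big).$$

This function is absolutely continuous between the sample times, and $Z(T)=1$. Collecting its increments as $t$ decreases to $0$, we get

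$$Z(0)-1=\sum_iZ(t_i)a(x^i)-\mu\int Z(x_s)a(x)\,P(dx).$$

The quantity $Z(x_s)a(x)$ depends only on $x$ and on the points of $\Pi$ with times strictly greater than $x_s$. It is therefore unchanged when $x$ is added to $\Pi$. Its modulus is at most $(3/2)^Me^{\mu/2}$, so (6) applies and yields $\mathbb EZ(0)=1$.

For $|a|\le1/2$ one has $\log(1+a)\ge a-a^2$. By (8) and (9), it follows that $\log Z(0)\ge\langle\theta,D(T)\rangle-\lambda/4$. Hence $\mathbb E\exp\langle\theta,D(T)\rangle\le e^{\lambda/4}$. Markov's inequality, applied for both signs of $\theta$, completes the proof. □

**Theorem 3.1** *Let $P$ be any Borel probability measure on $\mathbb R^s$ and $n\ge2$. With probability at least $1-n^{-2}-(e/4)^{n/2}$, the weights of Algorithm 3.1 give a cell discrepancy of at most $(4\ell\lambda+s)/n$. In particular, for the cell and the rectangular discrepancy,*

$$R(P,n)\le C_s\frac{(\log n)^s}n .$$

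*Proof* We may assume $\ell\lambda<\mu$, since otherwise the first bound exceeds one. Adding $x$ to $\Pi$ does not change $D(x_s)$. By (6) and Proposition 3.1, the expected number of weights outside $(0,2)$ is therefore at most $2\mu e^{-\lambda/4}$.

There are at most $(2n)^s$ nonempty grid cells $B=(0,z]\subseteq(0,1]^s$ with $z\in2^{-h}\mathbb Z^s$. For each of them, $(0,z']$ is a disjoint union of at most $\ell$ members of $\mathcal D$. Its indicator thus equals $\langle u,\psi(\cdot)\rangle$ for some $u$ with $|u|\le\ell$. Proposition 3.1 with $T=z_s$ shows that

$$\Big|\sum_iw_i\mathbf 1_B(x^i)-\mu P(B)\Big|\le\ell\lambda\tag{10}$$

fails with probability at most $2e^{-\lambda/4}$.

These exceptional events have total probability at most $(n+2(2n)^s)(2n)^{-s-2}\le n^{-2}$. Moreover, $\mathbb P(M>n)\le2^{-n}\,\mathbb E2^M=(e/4)^{n/2}$.

Suppose that none of these events occurs. Then (10) for the whole cube gives $|\sum_iw_i-\mu|\le\ell\lambda<\mu$. Hence $M\ge1$, and the algorithm returns the normalized weights. For every grid cell,

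$$|Q(B)-P(B)|\le Q(B)\Big|1-\frac1\mu\sum_iw_i\Big|+\frac{\ell\lambda}\mu\le\frac{4\ell\lambda}n .$$

Within the cube, any cell lies between two grid cells, possibly empty, whose $P$-measures differ by at most $s2^{-h}\le s/n$. This proves the first assertion.

The bound on the expectation follows because discrepancies do not exceed one. By inclusion and exclusion, the rectangular discrepancy is at most $2^s$ times the cell discrepancy. □

*Remark 3.1* For $s=1$, Theorem 3.1 is sharp by Example 2.1. For $s\ge2$, it exceeds the bound of [1] for specially constructed points by the factor $\sqrt{\log n}$. For $s\ge3$ and all large $n$, Ullrich [24, Theorem 1.1] constructs discrete measures for which any $n$ points with any real weights have cell discrepancy at least $(\log n)^{s-1-o(1)}/n$. In these dimensions, optimal selection can therefore gain at most a factor $(\log n)^{1+o(1)}$ over Algorithm 3.1 in the worst case. We leave the exact power of the logarithm in $R(n)$ open for $s\ge2$.

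## 4 Polyhedral discrepancies and stochastic programs

Theorem 2.1 turns existence results for good scenario sets into results on random ones.

**Corollary 4.1** *Let $\Xi=\mathbb R^s$ with $s\ge2$. For the system of closed half-spaces,*

$$c_s\,n^{-\frac12-\frac1{2s}}\le\Delta(n)\le R(n)\le C_s\,n^{-\frac12-\frac1{2s}}.$$

*For the system of polyhedra given by at most $k$ inequalities,*

$$c_s\,n^{-\frac12-\frac1{2s}}\le\Delta(n)\le R(n)\le C_{s,k}\,n^{-\frac12-\frac1{2s}}\sqrt{\log(2n)}.$$

*The upper bounds also hold for $R(P,n)$ with any Borel probability measure $P$.*

*Proof* Any set of at most $m$ points has signs $\chi(x)=\pm1$ such that $|\sum_{x\in B}\chi(x)|\le d(m)$ for all sets $B$ of the system. For half-spaces one can take $d(m)=C_sm^{1/2-1/(2s)}$ [16]. The polyhedra have dual shatter function $O(m^s)$, so by [18] one can take $d(m)=C_{s,k}m^{1/2-1/(2s)}\sqrt{\log(2m)}$.

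We apply the standard halving argument (cf. [17]). Round the masses of a discrete $P$ down to multiples of an arbitrarily small power of $1/2$. If all masses are multiples of $2^{-l}$, then at most $2^l$ of them are odd multiples. Change these by $2^{-l}\chi(x)$, reversing all signs if necessary so that the total mass does not grow.

When multiples of $2^{-r}$ are reached, at most $2^r$ atoms remain. The missing mass is bounded by the accumulated error, because one set of the system contains the whole support. Assign it to a remaining atom, or to any atom of $P$ if none remains. This shows that

$$\Delta(2^r)\le2\sum_{l>r}2^{-l}d(2^l).$$

The upper bounds now follow from Corollary 2.1 with $a=\frac12+\frac1{2s}<1$ and from Remark 2.1.

For the lower bound we use a theorem of Alexander [2]. Let $\nu$ be a signed measure of total mass zero on a finite subset of $\mathbb R^s$ with minimal distance $d_1$ and diameter $d_2$. Then some half-space $B$ satisfies

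$$|\nu(B)|\ge c_s(d_1/d_2)^{1/2}\Big(\sum_x\nu(\{x\})^2\Big)^{1/2}.$$

Let $P$ be uniform on $\{1,\dots,m\}^s$ with $m=\lceil(2n)^{1/s}\rceil$. If $Q$ uses at most $n$ of these points, then $\nu=P-Q$ has at least $m^s/2$ atoms of mass $m^{-s}$. Hence $\alpha(P,Q)\ge c_sm^{-1/2-s/2}$. □

The second upper bound also covers polytopes with a bounded number of vertices, as considered in [12].

The next result concerns moment matching, where $\xi$ stands for a vector of $s$ test functions. It replaces the order $s/n$ obtained by Hayakawa [10] with the sharp order in expectation.

**Corollary 4.2** *Let $\xi,\eta^1,\dots,\eta^n$ be independent and identically distributed in the Euclidean unit ball of $\mathbb R^s$. Then*

$$\mathbb E\operatorname{dist}\big(\mathbb E\xi,\operatorname{conv}\{\eta^1,\dots,\eta^n\}\big)\le C\sqrt s/n .$$

*For $n\ge\max\{s,2\}$, there is a distribution for which the left-hand side is at least $\sqrt s/(4n)$.*

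*Proof* Let $\Xi$ be the unit ball and $\mathcal F$ the class of linear functions of norm at most one. The left-hand side is then $R(P,n)$. The variance of a sample mean gives $\Delta(k)\le k^{-1/2}$, and Carathéodory's theorem gives $\Delta(k)=0$ for $k>s$. Theorem 2.1 with $\sigma=s^{-1/2}$ and Remark 2.1 yield

$$R(P,n)\le\frac Cn\sum_{k\le s}k^{-1/2}\log\big(e+\log(s/k)\big)\le C\sqrt s/n .$$

For the lower bound, put mass $1/n$ on each coordinate unit vector and the rest on the origin. If the sample misses $K$ of the unit vectors, the distance is at least $\sqrt K/n\ge K/(n\sqrt s)$. Finally, $\mathbb EK=s(1-1/n)^n\ge s/4$. □

We conclude with the models that motivated [12]. Consider a chance constraint $P(A\xi\le b(x))\ge p$, where $A$ is a fixed matrix with $r$ rows. Apply Theorem 3.1 to the distribution of $A\xi$. After redistribution, $n$ random scenarios reproduce the constraint function with expected error $O((\log n)^r/n)$ in the supremum norm over $x$.

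Next, consider the mixed-integer two-stage program

$$\vartheta(P):=\inf_{x\in X}\Big\{\langle c,x\rangle+\int_\Xi\Phi\big(b(\xi)-T(\xi)x\big)\,P(d\xi)\Big\},$$

$$\Phi(z):=\inf\{\langle u,y\rangle+\langle\bar u,\bar y\rangle\mid Wy+\bar W\bar y\le z,\ y\in Y,\ \bar y\ge0\}.$$

**Corollary 4.3** *Let $X$ and $\Xi$ be nonempty and bounded, let $b$ and $T$ be affine, and let $Y$ be a finite set of integer vectors. Assume that $\Phi$ is finite at all arguments that occur, and let $s,n\ge2$. For every Borel probability measure $P$ on $\Xi$, an independent sample of size $n$ supports a probability measure $Q$ with*

$$\mathbb E|\vartheta(P)-\vartheta(Q)|\le L\,n^{-\frac12-\frac1{2s}}\sqrt{\log n}.$$

*If $T$ is constant, the right-hand side can be replaced by $L(\log n)^r/n$. The numbers $L$ and $r$ do not depend on $P$ or $n$.*

*Proof* The function $\Phi$ is a minimum of finitely many polyhedral convex functions. Where it is finite, it is therefore affine on each relatively open face of a finite hyperplane arrangement. The indicator of such a face is a linear combination of indicators of closed polyhedra. An affine function $a$ with $|a|\le\gamma$ satisfies

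$$a(z)=\gamma-\int_{-\gamma}^{\gamma}\mathbf 1\{a(z)\le t\}\,dt .$$

On the bounded set of occurring arguments, we can thus write

$$\Phi(z)=\int\mathbf 1\{Az\le\beta\}\,\kappa(d\beta)$$

with a fixed matrix $A$, having $r$ rows, and a finite signed measure $\kappa$. It follows that

$$|\vartheta(P)-\vartheta(Q)|\le\|\kappa\|\ \sup_{x,\beta}\big|(P-Q)\{\xi\mid A(b(\xi)-T(\xi)x)\le\beta\}\big| .$$

These sets are polyhedra given by $r$ inequalities, so Corollary 4.1 applies. For constant $T$, they are preimages of cells under $\xi\mapsto Ab(\xi)$, and Theorem 3.1 applies in $\mathbb R^r$. □

## Appendix

We uncover the sample in several rounds, a device familiar from threshold problems (cf. [9]). Here the amount uncovered differs from atom to atom and depends on the current conditional expectation of a dual solution. That expectation stays in $\mathcal G$ by convexity, so Lemma 2.2 forces it to concentrate further in each round. As it is bounded above, this cannot continue for long, and the sample must be exhausted first.

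*Proof of Proposition 2.1* We write $v_i:=v(\tau_i/256)$ and may assume that all $v_i$ occurring in (4) are finite.

*Step 1: A random dual solution.* Put $\mu=n/2$. For the atoms $x$ of $P$, let $\zeta_x$ be independent exponential variables with rates $\mu P(\{x\})$. Then $S:=\{x\mid\zeta_x\le1\}$ is distributed as the set of values of a sample from $P$ whose size $M$ is Poisson with mean $\mu$.

One has $\mathbb P(1\le M\le n)\ge1/8$. For $n=1$ this probability equals $e^{-1/2}/2$, and for $n\ge2$ it is at least $1-e^{-1}-1/2$.

For each nonempty value of $S$, use (3) to choose $g\in\mathcal G$ with $g\le0$ on $S$ and $Pg\ge\rho(P,S)/2$. For $S=\emptyset$, put $g=0$. The random function $g$ takes finitely many values, and $g\le1$ because $\omega=1$. Since $R(P,k)$ is nonincreasing in $k$,

$$\varepsilon:=P\big((\mathbb Eg)^+\big)\ge\mathbb E\,Pg\ge R/16.\tag{11}$$

*Step 2: The rounds.* Choose integers $j_0<j_1$ with $\tau_{j_0}\le\varepsilon$ and $\tau_{j_1}\ge256$. Put

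$$m_j:=6+\lceil2\log_2(1+|j|)\rceil,\qquad\text{so that}\qquad\sum_{j\in\mathbb Z}2^{-m_j}\le\frac1{16}.\tag{12}$$

For $j_0\le j\le j_1$ we construct increasing finite $\sigma$-fields $\mathcal H_j$. We write $\mathbb E_j$ for conditional expectation given $\mathcal H_j$ and put $g_j:=\mathbb E_jg$. Along with $\mathcal H_j$ we construct three $\mathcal H_j$-measurable objects:

- a set $G_j$ of active atoms;
- times $t_j(x)\in[0,1]$ up to which the variables $\zeta_x$ have been inspected;
- a function $\varphi_j$ on the atoms with $0\le\varphi_j\le g_j^+\le1$.

Initially, $\mathcal H_{j_0}$ is trivial, all atoms are active, $t_{j_0}=0$ and $\varphi_{j_0}=(\mathbb Eg)^+$. For $j_0\le j<j_1$, round $j$ treats the atoms of $G_j$ as follows.

(a) Discard all atoms with $\varphi_j(x)\le\varepsilon/4$.

(b) Discard all remaining atoms with $\varphi_j(x)\le\tau_{j-m_j}$.

(c) For $j-m_j<i\le j$, let the layer $L_{j,i}$ consist of the remaining atoms with $\tau_{i-1}<\varphi_j(x)\le\tau_i$. A nonempty layer has $\varepsilon/4<\tau_i<4$, so its index occurs in (4). Put

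$$r_j(x):=\frac{2^{20}v_i}{\mu P(L_{j,i})}\quad(x\in L_{j,i}),$$

and $r_j(x):=0$ outside the layers. Discard all atoms with $t_j(x)+r_j(x)>1$.

(d) Let $G_{j+1}$ be the set of atoms that are left, and put $t_{j+1}:=t_j+r_j\mathbf 1_{G_{j+1}}$. Let $\mathcal H_{j+1}$ be generated by $\mathcal H_j$ and the events $\{\zeta_x\le t_{j+1}(x)\}$. With the convention $0/0=0$, define

$$\varphi_{j+1}:=\varphi_j\,\frac{g_{j+1}^+}{\mathbb E_j\,g_{j+1}^+}.$$

All decisions in (a)–(c) are $\mathcal H_j$-measurable. Jensen's inequality gives $\varphi_j\le g_j^+\le\mathbb E_jg_{j+1}^+$. Hence $\varphi_{j+1}\le g_{j+1}^+$ and $\mathbb E_j\varphi_{j+1}=\varphi_j$. In particular, $\mathbb E\,P\varphi_j=\varepsilon$ for all $j$.

We record two further properties. First, $g_j$ is a finite convex combination of values of $g$, so $g_j\in\mathcal G$. The event $\{\zeta_x\le t_j(x)\}$ belongs to $\mathcal H_j$ and implies $x\in S$. Therefore

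$$g_j(x)\le0\quad\text{whenever }\zeta_x\le t_j(x).\tag{13}$$

Second, each possible history before round $j$ is an event that restricts every $\zeta_x$ to an interval. If $\varphi_j(x)>0$, then (13) shows that this interval is $(t_j(x),\infty)$. Given $\mathcal H_j$, the variables $\zeta_x-t_j(x)$ of these atoms are thus independent and exponential with their original rates.

*Step 3: Contraction on a layer.* Condition on $\mathcal H_j$ and fix a layer $L=L_{j,i}$ for which $L':=L\cap G_{j+1}$ is nonempty. The atoms of $L'$ with $\zeta_x\le t_{j+1}(x)$ are distributed as the values of a Poisson sample from $P(\cdot\mid L')$ of mean size $2^{20}v_iP(L')/P(L)$. By (13), the function $g_{j+1}\in\mathcal G$ is nonpositive on them.

Let $B:=\{x\in L'\mid g_{j+1}(x)>\tau_i/256\}$. Lemma 2.2 bounds a supremum over all such functions, so it applies to $g_{j+1}$ and yields

$$\mathbb E_jP(B)\le P(L')\Big(\frac{4e\,P(L)}{2^{20}P(L')}\Big)^{1/2}\le\frac{P(L)}{256}.$$

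On $L'\setminus B$ we have $\varphi_{j+1}\le\tau_i/256$. On $B$ we use the Cauchy–Schwarz inequality together with

$$\mathbb E_jP(\varphi_{j+1}\mathbf 1_L)=P(\varphi_j\mathbf 1_L)\le\tau_iP(L).$$

Since $\varphi_j>\tau_i/4$ on $L$, this gives

$$\mathbb E_jP\big(\sqrt{\varphi_{j+1}}\,\mathbf 1_{L'}\big)\le\Big(\frac1{16}+\frac1{16}\Big)\sqrt{\tau_i}\,P(L)\le\frac14P\big(\sqrt{\varphi_j}\,\mathbf 1_L\big).\tag{14}$$

*Step 4: A potential.* Define

$$U_j:=\sqrt{\tau_j}\ \mathbb E\,P\big(\sqrt{\varphi_j}\,\mathbf 1_{G_j}\big).$$

Then $U_{j_0}\le\sqrt{\tau_{j_0}\varepsilon}\le\varepsilon$. An atom of $G_{j+1}$ that lies in no layer has $\varphi_j>\tau_j$. At such an atom,

$$\sqrt{\tau_j}\ \mathbb E_j\sqrt{\varphi_{j+1}}\le\sqrt{\tau_j\varphi_j}\le\varphi_j .$$

Combining this with (14) and $\tau_{j+1}=4\tau_j$, we obtain $U_{j+1}\le2(U_j/4+\varepsilon)$. By induction,

$$U_j\le4\varepsilon\qquad(j_0\le j\le j_1).\tag{15}$$

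*Step 5: The mass balance.* We split $\varepsilon=\mathbb E\,P\varphi_{j_1}$ according to the fate of each atom. For an atom discarded in round $j$, the martingale property allows us to replace $\varphi_{j_1}$ by $\varphi_j$.

- The atoms that are never discarded contribute at most $U_{j_1}/\sqrt{\tau_{j_1}}\le\varepsilon/4$, because $\varphi_{j_1}\le\sqrt{\varphi_{j_1}}$.
- The atoms discarded in (a) contribute at most $\varepsilon/4$, because each atom is discarded at most once.
- An atom discarded in (b) satisfies $\varphi_j\le2^{-m_j}\sqrt{\tau_j\varphi_j}$. By (12) and (15), these atoms contribute at most $\sum_j2^{-m_j}U_j\le\varepsilon/4$.

The atoms discarded in (c) therefore contribute at least $\varepsilon/4$. Each of them satisfies $\sum_jr_j(x)>1$. As $r_j$ is $\mathcal H_j$-measurable,

$$\frac\varepsilon4\le\mathbb E\,P\Big(\varphi_{j_1}\sum_jr_j\Big)=\sum_j\mathbb E\,P(\varphi_jr_j)\le\frac{2^{20}}\mu\sum_{i:\ R/64<\tau_i<4}\tau_i\,v_i\,N_i,\tag{16}$$

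where $N_i:=\#\{j\in\mathbb Z\mid0\le j-i<m_j\}$.

For each $j$ counted by $N_i$, the difference $d=j-i$ satisfies $1+|j|\le(1+|i|)(1+d)$. By (12),

$$d<7+2\log_2(1+|i|)+2\log_2(1+d).$$

Hence $N_i\le C\log(e+|i|)\le C\Lambda(\tau_i/\sigma)$. Together with (11) and (16), this proves (4). □
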